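# Degrees of freedom per spike in off-the-grid estimation: an exactly solvable model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-the-grid estimators fit a sum of Dirac masses whose number, positions and amplitudes are all chosen from the data. How much does each mass add to the complexity of the fit? For the Lasso, an active variable costs one degree of freedom. Poon and Peyré showed that in dimension one an off-the-grid spike generally costs less than its two parameters, and left the size of the difference open. We compute it exactly for deconvolution on the torus under a positivity constraint, when the power spectrum of the filter is a hyperbolic secant of arbitrary width. Our main result is the full law of the positions of the spikes fitted to white noise: it is an equal mixture of two Pfaffian point processes with explicit kernels. This gives the distribution of the number of spikes. Together with a closed form for the degrees of freedom, it shows that at large bandwidth a spike costs on average $2\pi/(\pi+2)\approx1.22$ degrees of freedom. We then add a sparse signal. As the noise vanishes, each true spike costs exactly two degrees of freedom, and the positions of the spurious spikes have the same law as in pure noise, whatever the signal. In particular, the probability of finding the correct number of spikes tends to an explicit infinite product.

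## 1 Introduction

### 1.1 Degrees of freedom and parameter counting

Let $y=\mu+\sigma w$, where the $w_i$ are independent standard Gaussian variables. The degrees of freedom of an estimator $\hat\mu(y)$ are
$$\mathrm{dof}(\hat\mu)=\sigma^{-2}\sum_i\mathrm{Cov}(y_i,\hat\mu_i(y)).$$
By Stein's lemma [22], this is the expected divergence of $\hat\mu$. For the Lasso, it is the expected size of the smallest active set [5, 24].

Off the grid, one has a smooth feature map $\phi$, sets $\Phi m=\int\phi\,dm$, and fits $\hat\mu=\Phi\hat m$ by least squares over measures. Sparsity comes either from a total variation penalty (the Blasso) or from the constraint $m\ge0$. Suppose that the parameter space has dimension one and $\hat m=\sum_{j=1}^k\beta_j\delta_{t_j}$. For both problems, Poon and Peyré [19, Theorem 1 and Section 6] showed that if $(\beta_j,t_j)_j$ depends smoothly on $y$ and the matrix $M$ below is invertible, then
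$$\mathrm{div}(\hat\mu)=\mathrm{tr}(\Gamma M^{-1}\Gamma^*)=2k-\nu,\qquad M=\Gamma^*\Gamma+Q,\qquad \nu=\mathrm{tr}(QM^{-1}).\tag{1}$$
Here $\Gamma$ has columns $(\phi(t_j))_j$ and $(\phi'(t_j))_j$, the dual certificate is $\eta=\Phi^*(y-\hat\mu)$, and $Q=\mathrm{diag}(0_k,(-\eta''(t_j)/\beta_j)_j)$.

Since $0\le\nu\le k$, a spike costs between one and two degrees of freedom. Controlling the gap $\nu$ is proposed as future work in [19]. We ask for the exact average cost $\mathrm{dof}(\hat\mu)/\mathbb Ek$ of a spike created by the noise. Formula (1) does not give it, because $k$, the positions and the curvatures are all outputs of a random optimization problem.

### 1.2 DOF and number of spikes under positivity constraints

Under the constraint $m\ge0$, the estimator is the projection onto a convex cone. When $\mu=0$, the variable $\|\hat\mu\|^2/\sigma^2$ is a mixture of $\chi^2$ variables. The weights are the intrinsic volumes of the cone, and the dof is its statistical dimension [1, 11, 14]. The weights have integral representations [23], but closed forms are rare. For cones of non-negative polynomials, Kato and Kuriki [9] compute the first and last few.

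The number of spikes is a different quantity. On a thin grid, a spike is represented by either one or two active columns [6, 7]. The number of active columns approximates the intrinsic volume distribution, and does not converge to $k$. Existing results on $k$ give conditions under which a large enough penalty removes all spurious spikes [4, 6]. We are not aware of a deconvolution model of arbitrary bandwidth for which the law, or even the mean, of the number of spikes fitted to noise has been computed.

### 1.3 Zeros of Gaussian series

Our starting idea comes from the study of Gaussian power series. Conditioning such a series to vanish at a point multiplies it by a Blaschke factor. Peres and Virág [17] used this for complex zeros. Matsumoto and Shirai [12] used it to obtain Pfaffian formulas for real zeros and for signs; see also [8, 20]. On an annulus, conditioning also changes a weight in the covariance [10, 13].

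We apply this property to the dual certificate. The spikes are double zeros of a non-Gaussian function, so the Kac–Rice computations of these works do not carry over, and the resulting point process is different.

### 1.4 A solvable Fourier model

Let $\mathbb T=\mathbb R/\mathbb Z$. Fix a bandwidth $f>0$ and set $s_\ell=1/\cosh(\ell/f)$ for $\ell\in\frac12\mathbb Z$. We use the Fourier features
$$\phi(x)=\Big(1,\ \big(\sqrt{2s_\ell}\cos2\pi\ell x,\ \sqrt{2s_\ell}\sin2\pi\ell x\big)_{\ell=1,2,\dots}\Big)\in\ell_2 .$$
This is the Fourier model of [19] with a smooth roll-off in place of the sharp cut-off. We observe $y=\Phi m_0+\sigma w$ and solve
$$\min_{m\ge0}\ \frac12\|\Phi m\|^2-\int_{\mathbb T}\Phi^*y\,dm,\qquad\text{where }\Phi^*y=\sum_iy_i\phi_i. \tag{$\mathcal P_+$}$$
This is non-negative least squares with the constant $\frac12\|y\|^2$ removed. By *pure noise* we mean $m_0=0$. In that case we take $\sigma=1$, which by scaling is no restriction.

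### 1.5 Contributions

Our main result is Theorem 1, which gives all correlation functions of the spikes in pure noise. Theorem 2 gives the dof and the law of $\|\hat\mu\|^2$. They imply that, for every $f>0$,
$$\mathrm{dof}(\hat\mu)=\frac12\sum_{\ell\in\frac12\mathbb Z}s_\ell,\qquad \mathbb Ek=\frac14\sum_{\ell\in\frac12\mathbb Z}(s_\ell+s_\ell^2),\qquad \mathbb E\nu=\frac12\sum_{\ell\in\frac12\mathbb Z}s_\ell^2. \tag{2}$$
Our last result, Theorem 3, shows that the same laws govern the low-noise limit for every sparse positive signal, with no separation condition.

The key step is an exact finite-grid formula for the probability that two adjacent active columns represent a single spike, in a sense defined through the slopes of the certificate. The method relies on this filter and on the positivity constraint. We make no claim for the sharp cut-off or for the signed Blasso.

### 1.6 Outline

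Section 2 collects basic properties of $(\mathcal P_+)$, and Section 3 states the results in pure noise. Section 4 solves the problem on a finite grid, and Section 5 passes to the limit. Section 6 adds a signal.

## 2 The positive Blasso

### 2.1 Dual certificate

Almost surely, $\Phi^*y$ is real-analytic. The operator $\Phi$ is injective, and $m(\mathbb T)\le\|\Phi m\|$ for $m\ge0$. The objective is weak-$*$ continuous on bounded sets, so $(\mathcal P_+)$ has a unique solution $\hat m$. It is characterized by
$$\eta:=\Phi^*(y-\Phi\hat m)\le0,\qquad \eta=0\ \text{ on }\mathrm{Supp}(\hat m).\tag{3}$$
The optimal value is $-\frac12\|\hat\mu\|^2$, and $\|\hat\mu\|^2=\int\Phi^*y\,d\hat m$ gives $\|\hat\mu\|\le\|\Phi^*y\|_\infty$.

### 2.2 Two kernels

For $\varepsilon\in\{0,1\}$, always read modulo 2, define
$$K_\varepsilon(x)=\sum_{\ell\in\mathbb Z+\varepsilon/2}s_\ell\, e^{2\pi i\ell x}.$$
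The process $F=\Phi^*w$ has covariance $\langle\phi(x),\phi(x')\rangle=K_0(x-x')$. The antiperiodic kernel $K_1$ appears after conditioning. Part (i) below is the restriction of the formula of McCullough and Shen [13] to the middle circle of an annulus. Appendix A gives a short proof.

**Lemma 1.** *There is an odd real-analytic function $b$, with $b(x+1)=-b(x)$, $b'(0)>0$ and $b>0$ on $(0,1)$, such that the following hold.*

*(i) Let $X$ be a centered Gaussian process with covariance $K_\varepsilon$. Let $t_1,\dots,t_r$ be distinct modulo 1, and let $n_1,\dots,n_r\ge1$. The vector $(X^{(j)}(t_a))_{a\le r,\,0\le j<n_a}$ is non-degenerate. The residual of the regression of $X$ on this vector is*
$$\tilde X\prod_ab(\cdot-t_a)^{n_a},$$
*where $\tilde X$ is a centered Gaussian process with covariance $K_{\varepsilon+n_1+\dots+n_r}$, independent of the vector.*

*(ii) For $0\le x\le1$, $\ \arccos\big(K_\varepsilon(x)/K_\varepsilon(0)\big)=\pi\int_0^xK_{\varepsilon+1}$.*

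### 2.3 Non-degeneracy

The next lemma follows from a standard dimension count, given in Appendix B.

**Lemma 2.** *In pure noise, almost surely, the zero set of $\eta$ is finite and equal to $\mathrm{Supp}(\hat m)$, and $\eta''<0$ on it. Any fixed point of $\mathbb T$ lies in this set with probability zero.*

**Remark 1.** By Lemma 2, the implicit function theorem applies to the equations $\eta(t_j)=\eta'(t_j)=0$, and the perturbed certificate remains non-positive. The computation of [19] then gives $\partial\hat\mu_i/\partial y_i=(\Gamma M^{-1}\Gamma^*)_{ii}\ge0$ almost surely. Since $\hat\mu_i$ is 1-Lipschitz in $y_i$, Stein's lemma in each coordinate yields $\mathrm{dof}(\hat\mu)=\mathbb E(2k-\nu)$. We use this only to identify the last expression in (2).

### 2.4 Notations

We write $\mathbb N=\{1,2,\dots\}$ and $[p]=\{1,\dots,p\}$, and $\mathrm{Pf}$ denotes the Pfaffian. The correlation functions $\rho_r$ of a random finite set $\mathcal X\subset\mathbb T$ are defined by $\mathbb E\sum\varphi(t_1,\dots,t_r)=\int_{\mathbb T^r}\varphi\rho_r$ for continuous $\varphi$, where the sum runs over ordered $r$-tuples of distinct points of $\mathcal X$. For a random integer $N$, the symbol $\chi^2_N$ denotes the corresponding mixture of $\chi^2$ laws.

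## 3 Spikes and degrees of freedom in pure noise

Define
$$G_\varepsilon(x)=\sum_{\ell\in\mathbb Z+\varepsilon/2,\ \ell>0}s_\ell(1-s_\ell)\frac{\sin2\pi\ell x}{2\pi\ell},\qquad 
\mathbb K_\varepsilon=\begin{pmatrix}2K_\varepsilon'-G_\varepsilon''&K_\varepsilon-G_\varepsilon'\\ G_\varepsilon'-K_\varepsilon&G_\varepsilon\end{pmatrix}.$$
Note that $\mathbb K_\varepsilon(-x)=-\mathbb K_\varepsilon(x)^\top$.

**Theorem 1.** *In pure noise, for every $f>0$ and $r\ge1$, the correlation functions of $\mathrm{Supp}(\hat m)$ are*
$$\rho_r(t_1,\dots,t_r)=\frac12\,\mathrm{Pf}\big(\mathbb K_0(t_a-t_b)\big)_{a,b=1}^r+\frac12\,\mathrm{Pf}\big(\mathbb K_1(t_a-t_b)\big)_{a,b=1}^r .$$

Hadamard's inequality gives $\rho_r\le C^rr^{r/2}$. Hence $k$ has all exponential moments, and the $\rho_r$ determine the law of the support.

**Theorem 2.** *In pure noise, $\|\hat\mu\|^2$ has law $\chi^2_N$, where*
$$\mathbb Ez^N=\frac z2\prod_{\ell\in\mathbb N}(1-s_\ell+s_\ell z^2)+\frac12\prod_{\ell\in\mathbb N-\frac12}(1-s_\ell+s_\ell z^2).$$
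*In particular, $\mathrm{dof}(\hat\mu)=\delta_f:=\frac12\sum_{\ell\in\frac12\mathbb Z}s_\ell$.*

Both theorems are proved in Section 5. We first use them to answer the question of the introduction.

**Corollary 1.** *In pure noise, (2) holds and*
$$\mathbb Eu^k=\frac u2\prod_{\ell\in\mathbb N}P_\ell(u)+\frac12\prod_{\ell\in\mathbb N-\frac12}P_\ell(u),\qquad P_\ell(u)=1-s_\ell+s_\ell(1-s_\ell)u+s_\ell^2u^2.\tag{4}$$
*As $f\to\infty$, we have $\mathrm{dof}(\hat\mu)\sim\pi f$ and $\mathbb E\nu\sim2f$, so that*
$$\frac{\mathrm{dof}(\hat\mu)}{\mathbb Ek}\longrightarrow\frac{2\pi}{\pi+2}.$$
*Moreover, $(k-\mathbb Ek)/\sqrt{4f/3}$ converges in law to a standard Gaussian, and $\log\mathbb P(k=0)\sim-3\pi^2f/8$.*

*Proof.* We have $\mathbb E(1+t)^k=\sum_r\frac{t^r}{r!}\int\rho_r$. For a continuous skew kernel $\mathbb K$, the Fredholm Pfaffian identity [21] reads
$$\Big(\sum_{r\ge0}\frac{t^r}{r!}\int_{[0,1]^r}\mathrm{Pf}\big(\mathbb K(t_a-t_b)\big)\Big)^2=\det(I+tJ^{-1}\mathbb K),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},$$
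with a Fredholm determinant on $L^2([0,1];\mathbb C^2)$.

The operator $J^{-1}\mathbb K_\varepsilon$ is trace class, and block diagonal in the basis $(e^{2\pi i\ell x})_{\ell\in\mathbb Z+\varepsilon/2}$. The block at $\ell=0$ is the identity. For $\ell\ne0$, writing $s=s_\ell$, the block is
$$\frac12\begin{pmatrix}s+s^2&-(s-s^2)/(2\pi i\ell)\\ 2\pi i\ell\,(3s+s^2)&s+s^2\end{pmatrix}.$$
It has trace $s+s^2$ and determinant $s^2$, so it contributes $1+t(s+s^2)+t^2s^2=P_\ell(1+t)$. The frequencies $\pm\ell$ contribute equally. Taking the analytic square root that equals 1 at $t=0$ proves (4). Differentiating at $u=1$ gives $\mathbb Ek$, and the rest of (2) follows from Theorem 2 and Remark 1.

The asymptotics are Riemann sums, using $\int_0^\infty\cosh^{-j}=\frac\pi2,\,1,\,\frac\pi4,\,\frac23$ for $j=1,2,3,4$. Each product in (4) is the generating function of a sum of independent variables with values in $\{0,1,2\}$. The means of the two sums differ by $O(1)$, and each has variance $\sum_\ell(s_\ell+2s_\ell^2-2s_\ell^3-s_\ell^4)\sim4f/3$. Lindeberg's theorem gives the Gaussian limit. Finally, $\mathbb P(k=0)=\frac12\prod_{\ell\in\mathbb N-1/2}(1-s_\ell)$, and
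$$\int_0^\infty\log\Big(1-\frac1{\cosh x}\Big)dx=\int_0^\infty\log\frac{(1-e^{-x})^2}{1+e^{-2x}}\,dx=-\frac{\pi^2}3-\frac{\pi^2}{24}=-\frac{3\pi^2}8.\qquad\square$$

Counting parameters therefore overestimates the dof by a factor tending to $1+2/\pi$. In pure noise, a version of Stein's risk estimate that uses $2k$ in place of the divergence has bias exactly $\sigma^2\sum_{\ell\in\frac12\mathbb Z}s_\ell^2$.

**Remark 2.** The spikes repel each other. Expanding Theorem 1 with $r=2$ gives $\rho_2(0,t)=ct^2+O(t^4)$ with $c>0$, whereas the real zeros studied in [12] repel linearly.

**Remark 3.** The event $k=0$ is the event $F\le0$. For large $f$, the correlation of $F$ is locally close to $1/\cosh(T/2)$ in the variable $T=2\pi^2fx$. The rate $3\pi^2f/8=\frac3{16}\cdot2\pi^2f$ thus agrees with the persistence exponent $3/16$ of Poplavskyi and Schehr [20]. The factor $1-s+sz^2$ of Theorem 2 also occurs in their asymptotics for the number of zeros.

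## 4 Exact solution on a grid

Throughout this section we are in pure noise, and $(\mathcal P_+)$ is restricted to measures supported on $x_1<\dots<x_p<x_1+1$, with $p\ge3$. Let $m_p$ be the solution, $S_p\subseteq[p]$ its active set, and $\eta_p=F-\Phi^*\Phi m_p$ its certificate, viewed as a function on all of $\mathbb T$.

### 4.1 Active sets and twins

For $i<p$, call $\{i,i+1\}$ a *twin* if
$$i,\,i+1\in S_p\qquad\text{and}\qquad\eta_p'(x_i)>0>\eta_p'(x_{i+1}).$$
Distinct twins are disjoint. On a thin grid a twin represents one spike, so we keep only its right point and set
$$\mathcal X_p=\{x_i:\ i<p,\ i\in S_p,\ \{i,i+1\}\text{ is not a twin}\}.$$

For $S\subseteq[p]$, let $\beta^S=(K_0(x_i-x_j))_{i,j\in S}^{-1}(F(x_i))_{i\in S}$ be the least squares coefficients. Let $\eta^S$ be the residual of the regression of $F$ on $(F(x_i))_{i\in S}$. Then $\beta^S$ and $\eta^S$ are independent. By the optimality conditions, up to a null set, $S_p=S$ exactly when $\beta^S>0$ and $\eta^S(x_i)<0$ for all $i\notin S$. In that case $\eta_p=\eta^S$. This gives the classical factorization [11]
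$$\mathbb P(S_p=S)=\alpha_S\gamma_S,\qquad\alpha_S=\mathbb P(\beta^S>0),\qquad\gamma_S=\mathbb P(\eta^S(x_i)<0\ \ \forall i\notin S).$$
Put $\tau^S_i=(-1)^{|\{j\in S:\,j<i\}|}$ and $B_S=\prod_{j\in S}b(\cdot-x_j)$.

**Lemma 3.** *Let $X$ be a centered Gaussian process with covariance $K_{|S|}$. Then*
$$\alpha_S=\mathbb P(\tau_i^SX(x_i)>0\ \ \forall i\in S),\qquad\gamma_S=\mathbb P(\tau_i^SX(x_i)>0\ \ \forall i\notin S).\tag{5}$$
*If $T$ is obtained from $S$ by deleting disjoint pairs of the form $\{i,i+1\}$, then*
$$\mathbb P(S_p=S\text{ and all deleted pairs are twins})=\alpha_S\gamma_T.\tag{6}$$

*Proof.* By Lemma 1 we may write $\eta^S=B_SX$. For $i\notin S$, the sign of $B_S(x_i)$ is $(-1)^{|S|}\tau_i^S$. Since $X$ is symmetric, this gives $\gamma_S$.

The covariance of $\beta^S$ is the inverse of that of $(F(x_i))_{i\in S}$. So for $i\neq j$, the correlation of $\beta^S_i$ and $\beta^S_j$ is minus the partial correlation of $F(x_i)$ and $F(x_j)$ given the other $|S|-2$ values. By Lemma 1, this partial correlation is the correlation of $X(x_i)$ and $X(x_j)$, times $-1$ for each element of $S$ strictly between $i$ and $j$. Hence $\beta^S$ and $(\tau_i^SX(x_i))_{i\in S}$ have the same correlation matrix, which gives $\alpha_S$.

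For (6), set $Y=B_TX$. As $|T|\equiv|S|$, the process $Y$ has the law of $\eta^T$, and $\eta^S=B_{S\setminus T}Y$. The function $B_{S\setminus T}$ is positive at grid points outside the deleted pairs. It vanishes with negative slope at the left point of each pair, and with positive slope at the right point. Therefore the conditions $\eta^S(x_i)<0$ for $i\notin S$, together with the slope conditions on the pairs, say exactly that $Y(x_i)<0$ for all $i\notin T$. This event has probability $\gamma_T$ and is independent of $\beta^S$. $\square$

### 4.2 Computing the orthant probabilities

Consider the exterior algebra with generators $\xi_1,\dots,\xi_p$, in which the increasing monomials $\xi_S$ form an orthonormal basis. Each element also acts as an operator by left multiplication, and $\iota_i=\xi_i^*$ denotes the adjoint. The $\iota_i$ are antiderivations, they anticommute, and $\iota_i\xi_j+\xi_j\iota_i=\delta_{ij}$. For a skew matrix $A$, write $\widehat A=\sum_{i<j}A_{ij}\xi_i\xi_j$. Such elements commute with one another. Set
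$$\zeta=\sum_i\xi_i,\qquad\boldsymbol\alpha_\varepsilon=\sum_{|S|\equiv\varepsilon}\alpha_S\xi_S,\qquad\boldsymbol\gamma_\varepsilon=\sum_{|S|\equiv\varepsilon}\gamma_S\xi_S .$$

From now on $x_i=ih$ with $h=1/p$. Fix a parity $\varepsilon$, and write $K=K_{\varepsilon+1}$, $G=G_{\varepsilon+1}$ and
$$g(x)=\sum_{\ell\in\mathbb Z+(\varepsilon+1)/2,\ \ell>0}s_\ell\frac{\sin2\pi\ell x}{2\pi\ell}.$$
Thus $2g'=K-\varepsilon$ and $g(x+1)=(-1)^{\varepsilon+1}g(x)$. Let $E$ be the skew matrix $E_{ij}=g(x_j-x_i)$. Let $D$ be the skew matrix whose non-zero entries above the diagonal are $D_{i,i+1}=1$ and $D_{1p}=(-1)^\varepsilon$.

The formulas for $\boldsymbol\alpha_\varepsilon$ below are an elliptic analogue of the sign formula of [12, Theorem 2.6].

**Proposition 1.** *With the matrices $E,D$ of the corresponding parity,*
$$\boldsymbol\alpha_0=\exp\widehat E,\qquad\boldsymbol\gamma_0=\tfrac12\exp(-\widehat E^*)\exp\widehat D,$$
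$$\boldsymbol\alpha_1=\tfrac12\,\zeta\exp\widehat E,\qquad\boldsymbol\gamma_1=h\exp(-\widehat E^*)\big(\zeta\exp\widehat D\big).$$

*Proof.* We follow the grids $(tx_i)_i$ for $0<t\le1$.

*A differential equation.* Let $Y$ be a non-degenerate centered Gaussian vector with unit variances and correlations $r_{ij}$. The Schläfli–Plackett formula [18] states that
$$\frac{\partial\,\mathbb P(Y>0)}{\partial r_{ij}}=\frac{\mathbb P(Y_l>0\ \ \forall l\ne i,j\mid Y_i=Y_j=0)}{2\pi\sqrt{1-r_{ij}^2}}.$$
Let $\Theta$ be the skew matrix with $2\pi\Theta_{ij}=\arccos\big(K_\varepsilon(tx_j-tx_i)/K_\varepsilon(0)\big)$ for $i<j$. The correlations in (5) are $\tau_i^S\tau_j^S\cos2\pi\Theta_{ij}$.

By Lemma 1, conditioning on zeros at the points $i$ and $j$ gives a process with the same kernel, multiplied by a factor that is negative exactly at the grid points between them. On the remaining indices, this replaces $\tau^S$ by $\tau^{S\triangle\{i,j\}}$. Denoting $t$-derivatives by a dot, we obtain
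$$\dot\alpha_S=-\sum_{i<j,\ i,j\in S}\tau_i^S\tau_j^S\,\dot\Theta_{ij}\,\alpha_{S\setminus\{i,j\}},\qquad\dot\gamma_S=-\sum_{i<j,\ i,j\notin S}\tau_i^S\tau_j^S\,\dot\Theta_{ij}\,\gamma_{S\cup\{i,j\}}.$$
If $S=T\sqcup\{i,j\}$ with $i<j$, then $\xi_i\xi_j\xi_T=\tau_i^T\tau_j^T\xi_S=-\tau_i^S\tau_j^S\xi_S$. The equations therefore read $\dot{\boldsymbol\alpha}_\varepsilon=\widehat{\dot\Theta}\,\boldsymbol\alpha_\varepsilon$ and $\dot{\boldsymbol\gamma}_\varepsilon=-\widehat{\dot\Theta}{}^*\boldsymbol\gamma_\varepsilon$. Hence $\exp(-\widehat\Theta)\boldsymbol\alpha_\varepsilon$ and $\exp(\widehat\Theta^*)\boldsymbol\gamma_\varepsilon$ do not depend on $t$.

*Initial values.* As $t\to0$, $\Theta\to0$ and all correlations of $X$ on the grid tend to 1. By (5), $\boldsymbol\alpha_0\to1$ and $\boldsymbol\alpha_1\to\zeta/2$.

For $S\ne[p]$, $\gamma_S$ tends to $1/2$ if $\tau^S$ is constant on the complement of $S$, and to 0 otherwise. The first case occurs exactly when $S$ is a disjoint union of pairs $\{i,i+1\}$, possibly with the singletons $\{1\}$ and $\{p\}$. This decomposition is unique. The set $[p]$ has two such decompositions, and $\gamma_{[p]}=1$. Consequently
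$$\boldsymbol\gamma_0+\boldsymbol\gamma_1\to\tfrac12(1+\xi_1)\exp\Big(\sum_{i<p}\xi_i\xi_{i+1}\Big)(1+\xi_p),$$
that is, $\boldsymbol\gamma_0\to\frac12\exp\widehat D$ and $\boldsymbol\gamma_1\to\frac12(\xi_1+\xi_p)\exp\widehat D$.

*Values at $t=1$.* Lemma 1(ii) gives $\widehat\Theta=\widehat E+\frac\varepsilon2\zeta\omega$, where $\omega=\sum_ix_i\xi_i$. This settles $\varepsilon=0$. Since $\zeta^2=0$, it also gives $\boldsymbol\alpha_1$. For $\varepsilon=1$ we have $\zeta^*\widehat D=0$ and $\omega^*\widehat D=\xi_1+\xi_p-2h\zeta$. Therefore
$$\big(1-\tfrac12\omega^*\zeta^*\big)\big(\tfrac12(\xi_1+\xi_p)\exp\widehat D\big)=h\,\zeta\exp\widehat D,$$
which gives $\boldsymbol\gamma_1$. $\square$

### 4.3 Correlations on the grid

For an operator $O$, set $\langle O\rangle=2\langle\boldsymbol\gamma_\varepsilon,O\boldsymbol\alpha_\varepsilon\rangle$. Proposition 1 gives $\langle1\rangle=1$. Define
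$$K^h(t)=\frac1{2h}\int_{t-h}^{t+h}K,\qquad G^h(t)=g(t)-h\sum_{l=1}^pK^h(t-lh)\,g(lh).$$
As $h\to0$, we have $K^h\to K$ and $G^h\to g-\int_0^1K(\cdot-x)g(x)\,dx=G$, uniformly with all derivatives. The next lemma is an instance of the fermionic Wick rule.

**Lemma 4.** *If $A_1,\dots,A_{2r}$ are linear combinations of the $\xi_i$ and $\iota_i$, then $\langle A_1\cdots A_{2r}\rangle$ is the Pfaffian of the skew matrix with entries $\langle A_aA_b\rangle$ for $a<b$. With $t=x_i-x_j$,*
$$\langle\xi_i\xi_j\rangle=D_{ij},\qquad\langle\xi_i\iota_j\rangle=hK^h(t),\qquad\langle\iota_i\xi_j\rangle=\delta_{ij}-hK^h(t),\qquad\langle\iota_i\iota_j\rangle=G^h(t).$$

*Proof.* Let $\Pi$ be the matrix with all entries equal to $\varepsilon h$. Its products with $D$ and $E$ vanish. View $\xi$ and $\iota$ as column vectors of operators, and set
$$R=(I-\Pi)\iota-E\xi,\qquad L=(I-\Pi)\xi-DR.$$
We have $\exp(\widehat E)\,\iota\,\exp(-\widehat E)=\iota-E\xi$. The entries of $(I-\Pi)\iota$ and $\Pi\xi$ annihilate $\zeta^\varepsilon$. Hence those of $R$ and $\Pi\xi$ annihilate $\boldsymbol\alpha_\varepsilon$.

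In the same way, $(I-\Pi)\iota-D\xi$ and $\Pi\xi$ annihilate $\zeta^\varepsilon\exp\widehat D$. Moreover $L=\exp(\widehat E)\big[(I-\Pi)\xi-D\iota\big]\exp(-\widehat E)$, and $\Pi\iota$ commutes with $\widehat E$. It follows that the adjoints of the entries of $L$ and $\Pi\iota$ annihilate $\boldsymbol\gamma_\varepsilon$.

Now
$$\xi=L+(DR+\Pi\xi),\qquad\iota=(\Pi\iota+EL)+(I+ED)R.$$
So every $A_a$ splits as $A_a^++A_a^-$, with $(A_a^+)^*\boldsymbol\gamma_\varepsilon=0$ and $A_a^-\boldsymbol\alpha_\varepsilon=0$. In particular, $\langle A_aA_b\rangle$ is the scalar anticommutator of $A_a^-$ and $A_b$. Moving $A_1^-$ to the right in $\langle A_1\cdots A_{2r}\rangle$ gives the expansion of the Pfaffian along its first row.

Put $H=\Pi-DE$. The (anti)periodicity of $g$ gives
$$H_{ij}=\varepsilon h+g(t+h)-g(t-h)=hK^h(t).$$
Thus $H$ is symmetric and $ED=DE$. The anticommutators of $R_i$ with $\xi_j$ and $\iota_j$ are $(I-\Pi)_{ij}$ and $-E_{ij}$. The four matrices in the statement are therefore $D$, $H$, $I-H$ and $-(I-H)E$. The entries of the last one are $G^h(t)$. $\square$

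**Proposition 2.** *Fix $r$. Uniformly over $1\le i_1<\dots<i_r<p$, as $p\to\infty$,*
$$h^{-r}\,\mathbb P\big(x_{i_1},\dots,x_{i_r}\in\mathcal X_p,\ |S_p|\equiv\varepsilon\big)=\tfrac12\mathrm{Pf}\big(\mathbb K_{\varepsilon+1}(x_{i_a}-x_{i_b})\big)_{a,b=1}^r+o(1).$$

*Proof.* We claim that the probability equals
$$\tfrac12\big\langle(\xi_{i_1}\iota_{i_1}-\iota_{i_1+1}\iota_{i_1})\cdots(\xi_{i_r}\iota_{i_r}-\iota_{i_r+1}\iota_{i_r})\big\rangle.\tag{7}$$
Indeed, $\mathbf 1_{x_i\in\mathcal X_p}=\mathbf 1_{i\in S_p}-\mathbf 1_{\{i,i+1\}\text{ is a twin}}$, while
$$\xi_i\iota_i\,\xi_S=\mathbf 1_{i\in S}\,\xi_S,\qquad\iota_{i+1}\iota_i\,\xi_S=\mathbf 1_{i,i+1\in S}\,\xi_{S\setminus\{i,i+1\}}.$$
Expand both products. Each term selects some pairs $\{i_a,i_a+1\}$. The operators act in decreasing order of index, so those acting before the factor $i_a$ do not delete $i_a$. The term therefore kills $\xi_S$ unless all $i_a$ lie in $S$ and the selected pairs are disjoint and contained in $S$. In that case, apart from the sign of the expansion, it maps $\xi_S$ to $\xi_T$, where $T$ is $S$ without these pairs, and contributes $\alpha_S\gamma_T$. By (6), this is the matching probability. Overlapping pairs contribute zero on both sides, which proves the claim.

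Each factor in (7) equals $h\,\psi_i\iota_i$, where $\psi_i=(\xi_i+\iota_i-\iota_{i+1})/h$. We apply Lemma 4. For $i<j<p$ and $t=x_i-x_j$, we have $\langle\iota_i\iota_j\rangle=G^h(t)$ and
$$\langle\psi_i\iota_j\rangle=K^h(t)-\frac{G^h(t+h)-G^h(t)}h,\qquad\langle\iota_i\psi_j\rangle=\frac{G^h(t)-G^h(t-h)}h-K^h(t),$$
$$\langle\psi_i\psi_j\rangle=\frac{D_{ij}-\delta_{i+1,j}}{h^2}+\frac{K^h(t+h)-K^h(t-h)}h-\frac{G^h(t+h)-2G^h(t)+G^h(t-h)}{h^2}.$$
The formula for $\langle\psi_i\iota_j\rangle$ also holds when $i=j$. The only singular term vanishes, because $D_{ij}=\delta_{i+1,j}$ for $i<j<p$. All these quantities are thus uniformly within $o(1)$ of the corresponding entries of $\mathbb K_{\varepsilon+1}(t)$. $\square$

## 5 Removing the grid

The description of thin-grid solutions in the next proof follows Duval and Peyré [6, 7].

**Lemma 5.** *Almost surely, $\Phi m_p\to\hat\mu$, the set $\mathcal X_p$ has exactly $k$ points for large $p$, and these points converge to the $k$ points of $\mathrm{Supp}(\hat m)$.*

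*Proof.* Comparing optimal values gives $m_p(\mathbb T)\le\|\Phi m_p\|\le\|\hat\mu\|$. Since $\hat m$ is a weak-$*$ limit of positive measures on the grids, every cluster point of $(m_p)$ solves $(\mathcal P_+)$. Hence $m_p\rightharpoonup\hat m$, $\Phi m_p\to\hat\mu$, and $\eta_p\to\eta$ in $C^2$.

By Lemma 2, we can surround the spikes by arbitrarily small disjoint closed arcs that avoid $0$ and on which $\eta''<0$. For large $p$, the function $\eta_p$ is negative outside the arcs and strictly concave on each of them, and $m_p$ charges each arc.

On one arc, $\eta_p$ has at most two zeros and is positive between them. As $\eta_p\le0$ on the grid, the arc contains either one active point or two adjacent ones. In the second case they form a twin, by strict concavity. In both cases the arc contains exactly one point of $\mathcal X_p$. $\square$

*Proof of Theorem 1.* Let $\varphi$ be continuous on $\mathbb T^r$, and let $W_p$ be its sum over $r$-tuples of distinct points of $\mathcal X_p$. The Pfaffians in Proposition 2 are symmetric in the points. Summing over both parities and passing to the limit in the Riemann sums gives $\mathbb EW_p\to\int\varphi\rho_r$, with $\rho_r$ as stated.

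Taking $\varphi=1$ for every $r$ shows that each moment of $|\mathcal X_p|$ is bounded in $p$. So $(W_p)$ is uniformly integrable. By Lemma 5, it converges almost surely to the corresponding sum over $\mathrm{Supp}(\hat m)$. $\square$

*Proof of Theorem 2.* On the event $S_p=S$, the vector $\Phi m_p$ is the projection of $w$ onto the span of $(\phi(x_i))_{i\in S}$. The event depends only on the direction of this projection and on the independent residual. Hence $\|\Phi m_p\|^2$ has law $\chi^2_{|S_p|}$. By Proposition 1,
$$\sum_{|S|\equiv\varepsilon}z^{|S|}\alpha_S\gamma_S=\frac{z^\varepsilon}2\Big\langle\exp\widehat D,\ \exp\big((z^2-1)\widehat E\big)\Big\rangle .$$
For $\varepsilon=1$, we used $h\|\zeta\|^2=1$ and the fact that $D$ and $E$ annihilate constant vectors.

Use the real discrete Fourier basis with frequencies in $\mathbb Z+(\varepsilon+1)/2$. In this basis, $D$ and $E$ each have one skew $2\times2$ block for every $0<\ell<p/2$, and vanish elsewhere. The inner product thus equals $\prod_{0<\ell<p/2}\big(1+(z^2-1)s_{\ell,p}\big)$, where $s_{\ell,p}$ is the eigenvalue of $-DE$ at frequency $\ell$. The formula for $H$ in the proof of Lemma 4 gives
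$$s_{\ell,p}=\sum_{\ell'\in\ell+p\mathbb Z}s_{\ell'}\frac{\sin2\pi\ell'h}{2\pi\ell'h}.$$
We have $s_{\ell,p}\to s_\ell$ and $|s_{\ell,p}|\le Ce^{-\ell/f}$, so $|S_p|$ converges in law to $N$. With Lemma 5, this gives the law of $\|\hat\mu\|^2$. Finally, by (3),
$$\mathrm{dof}(\hat\mu)=\mathbb E\int F\,d\hat m=\mathbb E\|\hat\mu\|^2=\mathbb EN=\delta_f.\qquad\square$$

## 6 Degrees of freedom in the presence of a signal

For a general convex constraint, the risk at low noise is governed by the tangent cone at $\mu$ [3, 16]. In our model, Lemma 1 makes this cone isometric to the product of a linear space and a copy of the original cone. The same decomposition also locates the spikes.

**Theorem 3.** *Let $m_0=\sum_{j=1}^{k_0}a_j\delta_{t_j}$, with $a_j>0$ and distinct $t_j$. Let $\hat m_\sigma$ solve $(\mathcal P_+)$ for $y=\Phi m_0+\sigma w$, and let $\hat\mu_\sigma=\Phi\hat m_\sigma$.*

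*(i) For every $\sigma>0$,*
$$\sigma^{-2}\,\mathbb E\|\hat\mu_\sigma-\Phi m_0\|^2\le\mathrm{dof}(\hat\mu_\sigma)\le2k_0+\delta_f .$$
*As $\sigma\to0$, both quantities tend to $2k_0+\delta_f$, and $\sigma^{-2}\|\hat\mu_\sigma-\Phi m_0\|^2$ converges in law to $\chi^2_{2k_0+N}$.*

*(ii) There is a random set $\tilde{\mathcal X}$, with the law given by Theorem 1, such that the following holds almost surely. For small $\sigma$, the measure $\hat m_\sigma$ has exactly $k_0+|\tilde{\mathcal X}|$ spikes, and they converge to the points of $\{t_1,\dots,t_{k_0}\}\cup\tilde{\mathcal X}$. In particular,*
$$\lim_{\sigma\to0}\mathbb P(\hat m_\sigma\text{ has exactly }k_0\text{ spikes})=\frac12\prod_{\ell\in\mathbb N-\frac12}\Big(1-\frac1{\cosh(\ell/f)}\Big).$$

These limits do not depend on the positions or amplitudes in $m_0$. We do not claim that the convergence is uniform in them.

*Proof.* Let $V$ be the span of the $\phi(t_j)$ and $\phi'(t_j)$, which has dimension $2k_0$. Let $\Pi_V$ be the orthogonal projection onto $V$, and let $w_V$ be the standard Gaussian vector of $V$ that represents $\langle w,\cdot\rangle$ on $V$. Put $B=\prod_jb(\cdot-t_j)^2$, a non-negative function on $\mathbb T$.

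By Lemma 1, $F-\Phi^*w_V=B\tilde F$, where $\tilde F$ is a copy of $F$ independent of $w_V$. Comparing covariances,
$$\big\langle(I-\Pi_V)\phi(x),(I-\Pi_V)\phi(x')\big\rangle=B(x)B(x')K_0(x-x').$$
Let $\tilde m$ and $\tilde\eta$ be the pure-noise solution and certificate associated with $\tilde F$. Set $\tilde{\mathcal X}=\mathrm{Supp}(\tilde m)$ and $Z=(\|w_V\|^2+\|\Phi\tilde m\|^2)^{1/2}$. By Theorem 2, $Z^2$ has law $\chi^2_{2k_0+N}$.

For $m\ge0$, define $\Delta=\Phi(m-m_0)/\sigma$, $v=\Pi_V\Delta$ and $m'=Bm/\sigma\ge0$. Since $Bm_0=0$,
$$\|\Delta\|^2=\|v\|^2+\|\Phi m'\|^2,\qquad\langle w,\Delta\rangle=\langle w_V,v\rangle+\langle\Phi\tilde m,\Phi m'\rangle+\int\tilde\eta\,dm'.\tag{8}$$
Solving $(\mathcal P_+)$ thus amounts to minimizing
$$\tfrac12\|\Delta\|^2-\langle w,\Delta\rangle+\tfrac12Z^2=\tfrac12\|v-w_V\|^2+\tfrac12\|\Phi(m'-\tilde m)\|^2-\int\tilde\eta\,dm',\tag{9}$$
and the three terms on the right are non-negative.

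By Lemma 2, almost surely no $t_j$ lies in $\tilde{\mathcal X}$. For small $\sigma$ we may therefore test (9) with
$$m=\sum_j(a_j+\sigma c_j)\,\delta_{t_j+\sigma c_j'/a_j}+\sigma\,\tilde m/B,$$
where the coefficients are chosen so that $\sum_j\big(c_j\phi(t_j)+c_j'\phi'(t_j)\big)=w_V-\Pi_V\Phi(\tilde m/B)$. For this measure, $v\to w_V$. Also $m'\to\tilde m$ in total variation, because $B$ has double zeros at the $t_j$. Hence the minimum of (9) tends to 0.

From now on take $m=\hat m_\sigma$. We have shown that
$$v\to w_V,\qquad\Phi m'\to\Phi\tilde m,\qquad\int\tilde\eta\,dm'\to0.$$
By (8), $\|\Delta\|^2$ and $\langle w,\Delta\rangle$ both tend to $Z^2$ almost surely. For every $\sigma$, condition (3) gives $\langle w-\Delta,\Delta\rangle\ge0$, and (8) gives $\langle w,\Delta\rangle\le Z\|\Delta\|$. So $\|\Delta\|^2\le\langle w,\Delta\rangle\le Z^2$. As $\mathrm{dof}(\hat\mu_\sigma)=\mathbb E\langle w,\Delta\rangle$, part (i) follows by dominated convergence.

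For (ii), the certificate of $\hat m_\sigma$, divided by $\sigma$, is
$$\Phi^*(w-\Delta)=\Phi^*(w_V-v)+B\,(\tilde F-\Phi^*\Phi m').$$
It converges in $C^2$ to $B\tilde\eta$. By Lemma 2, this limit vanishes exactly on $\{t_j\}_j\cup\tilde{\mathcal X}$, with negative second derivative at each zero. Surround these zeros by small disjoint arcs. For small $\sigma$, the certificate is negative outside the arcs, and is non-positive and strictly concave on each arc. It therefore has at most one zero per arc. Each arc is charged by $\hat m_\sigma$, because $\hat m_\sigma\rightharpoonup m_0$ and $m'\rightharpoonup\tilde m$. This proves the statement on the spikes, and the last formula is (4) at $u=0$. $\square$

## 7 Conclusion

We have determined the law of the spike positions, the degrees of freedom and the mean gap for a one-parameter family of off-the-grid deconvolution problems. In this family, the cost of a spike depends on where it comes from. A true spike costs its two parameters at low noise, while a spike fitted to noise costs $2\pi/(\pi+2)$ on average at large bandwidth. Whether this ratio has a limit for the sharp cut-off, and how it varies with the regularization parameter of the signed Blasso, remain open.

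## A Proof of Lemma 1

Let $\mathrm{sn},\mathrm{cn},\mathrm{dn}$ be the Jacobi functions with nome $e^{-1/f}$. Let $\kappa\in(0,1)$ be their modulus and $c$ the real period of $\mathrm{dn}$. Their Fourier series [15, §22.11] give
$$K_0(x)=\frac c\pi\,\mathrm{dn}(cx),\qquad K_1(x)=\frac{c\kappa}\pi\,\mathrm{cn}(cx).$$
Set $b(x)=\sqrt\kappa\,\mathrm{sn}(cx)$. The addition theorems [15, §22.8] imply
$$\mathrm{dn}(u-v)-\mathrm{dn}\,u\ \mathrm{dn}\,v=\kappa^2\,\mathrm{sn}\,u\ \mathrm{sn}\,v\ \mathrm{cn}(u-v),\qquad\mathrm{cn}(u-v)-\mathrm{cn}\,u\ \mathrm{cn}\,v=\mathrm{sn}\,u\ \mathrm{sn}\,v\ \mathrm{dn}(u-v).$$
Together they say that
$$K_\varepsilon(x-x')-\frac{K_\varepsilon(x-t)K_\varepsilon(x'-t)}{K_\varepsilon(0)}=b(x-t)\,b(x'-t)\,K_{\varepsilon+1}(x-x').$$
This proves (i) for one simple point. The quotient of the residual by $b(\cdot-t)$ is analytic, since the residual vanishes at the zeros of $b(\cdot-t)$, which are simple.

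We then argue by induction. Suppose the current residual is $B\tilde X$, and $B$ vanishes to order exactly $j\ge0$ at $t$. The residual of $X^{(j)}(t)$ is then $B^{(j)}(t)\tilde X(t)$, which has positive variance. Regressing on it amounts to applying the one-point case to $\tilde X$.

For (ii), let $u\in[0,c]$. Then $\arccos(\mathrm{dn}\,u)=\arcsin(\kappa\,\mathrm{sn}\,u)$, which has derivative $\kappa\,\mathrm{cn}\,u$. The function $\arccos(\mathrm{cn}\,u)$ is the Jacobi amplitude, which has derivative $\mathrm{dn}\,u$. $\square$

## B Proof of Lemma 2

If $\eta\equiv0$, then $w=\Phi\hat m\in\ell_2$, which has probability zero. So the analytic function $\eta$ has finitely many zeros, and $\hat m=\sum_{j=1}^k\beta_j\delta_{t_j}$.

We use Bulinskaya's lemma [2, Proposition 6.11]. It states that a $C^1$ random field from an open subset of $\mathbb R^d$ to $\mathbb R^{d'}$, with $d'>d$, almost surely has no zero if the densities of its values are locally uniformly bounded.

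Fix $k$, and consider $\eta_{\beta,t}=F-\sum_{j\le k}\beta_jK_0(\cdot-t_j)$ for distinct $t_j$. By (3), the solution satisfies the $2k$ equations $\eta_{\beta,t}(t_j)=\eta_{\beta,t}'(t_j)=0$ in $2k$ unknowns. Since $\eta\le0$, each kind of degeneracy adds further equations:

- An additional zero $t_0$ adds one unknown and the two equations $\eta(t_0)=\eta'(t_0)=0$.
- If $\eta''(t_j)=0$, then also $\eta'''(t_j)=0$, which adds two equations and no unknown.

By Lemma 1, the corresponding Gaussian vectors are non-degenerate, and their covariances are continuous in the parameters. Both events therefore have probability zero, and we take the union over $k$.

Finally, $\mathbb P(\eta(t)=0)$ does not depend on $t$, by rotation invariance. Its integral over $\mathbb T$ vanishes by Fubini's theorem. $\square$
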